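\documentclass[conference, letterpaper]{IEEEtran}
\usepackage{amssymb,amsfonts,amsmath}
\usepackage{cite}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Cav}{C_{\rm av}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{On the Least Excess of Finite-Time\\ Mutual Information at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stationary Gaussian signal observed in Gaussian noise for $T$ seconds can deliver more information than $T$ times Shannon's spectral formula. Zhu, Zhang, Wan and Dai proved this exceed-average phenomenon for one autocorrelation at low power, and asked what holds in general. In this paper, we determine how small the excess can be when the signal and the window are fixed and the signal-to-noise ratio (SNR) $\rho$ tends to infinity. In white noise, every stationary Gaussian signal with a nonzero integrable spectral density has an excess that surpasses $\frac18\log\rho$ by a divergent amount. The constant $1/8$ is optimal, and an exact integral test governs the next term. We also treat noise spectra that are finite products of real powers of positive quadratics, for finite-power signals with finite average information rate. If such a spectrum behaves like $|\omega|^{-2q}$ at infinity, the optimal constant is $(1+4q)/8$ for $q\ge0$ and $(1+2q)/8$ for $q<0$. Within this class, therefore, every signal exceeds the average at high SNR if and only if the noise spectrum grows at most linearly. Finally, we prove a trade-off between the excess and the average rate, which is asymptotically attained by regular power-law signals and by band-limited signals.
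\end{abstract}

\section{Introduction}
Shannon's spectral formula \cite{Shannon} gives the average rate $\Cav$ at which a stationary Gaussian signal conveys information through Gaussian noise over a long time. A receiver confined to the window $[0,T]$ obtains a mutual information $I(T)$ that generally differs from $T\Cav$. We call $\Delta=I(T)-T\Cav$ the \emph{excess}. Zhu, Zhang, Wan and Dai \cite{Zhu22} found numerically that $\Delta>0$ for a band-limited signal in exponentially correlated noise. They proved $\Delta>0$ for an exponentially correlated signal of small power in white noise, and their longer manuscript \cite{Zhu21} covers the same signal at any power in short windows. Both papers ask for a result that does not depend on the chosen autocorrelation.

Several parts of this question have classical answers. In white noise, $\Delta\ge0$ follows from Jensen's inequality for operators \cite{Berezin}. For sufficiently regular spectra, the limit of $\Delta$ as $T\to\infty$ is given by Kac's continuous version of the strong Szeg\H{o} theorem \cite{Kac,Simon}, whose constant also measures the information between past and future \cite{Li}. At high signal-to-noise ratio (SNR), particular spectra can be analyzed through eigenvalue asymptotics \cite{Widom,CK} or small-noise filtering \cite{ACKM}, and power laws produce logarithmic terms of Fisher--Hartwig type \cite{DIK}. These high-SNR methods prescribe the form of the signal spectrum. To our knowledge, the least growth of $\Delta$ with the SNR over \emph{all} signal spectra has not been determined. The difficulty is that a spectrum may be arbitrarily rough, while $\Delta$ may be a logarithmic difference between two terms that grow almost linearly in the SNR.

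In this paper, we solve this problem for a fixed window and SNR $\rho\to\infty$. The noise belongs to the class \eqref{eq_noise} below, which contains both noises of \cite{Zhu22}. The signal may have any spectral density with finite nonzero power and finite $\Cav$. Our contributions are the following.
\begin{itemize}
\item We find the largest constant $\kappa$ such that every signal satisfies $\Delta\ge\kappa\log\rho$ for large $\rho$. It is $1/8$ in white noise and $5/8$ in exponentially correlated noise. We construct signals that approach this bound, and give an exact integral test for how closely they can do so.
\item We locate the limit of the exceed-average phenomenon at high SNR. It holds for every signal when the noise spectrum is $O(|\omega|)$ at infinity. For each other noise in the class, some signal has $\Delta\to-\infty$.
\item We show that a small average rate forces a large excess. In white noise the bound reads $\Delta\cdot\log\Cav\ge(\frac18-o(1))\log^2\rho$. Our trade-off is asymptotically an equality in both examples of \cite{Zhu22}.
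\end{itemize}

{\it Organization}: Section II sets up the model and examines a solvable case. Section III gives variational bounds on the excess. Section IV derives the sharp high-SNR laws from them, and Section V concludes.

{\it Notations}: Logarithms are natural, $\log^+=\max(\log,0)$, and $L=\log\rho$; $\ii$ is the imaginary unit; integrals without limits are over $\omega\in\mathbb{R}$; $\hat f(t)=\int f(\omega)e^{\ii\omega t}\dd\omega$; a power spectral density (PSD) $S$ corresponds to the autocorrelation $\hat S/2\pi$; $|A|$ is the Lebesgue measure of $A$; $\cL^p$ and $H^s$ are the Lebesgue and Sobolev spaces. The letter $c$ and the symbols $O(\cdot)$ and $\asymp$ involve constants that may depend on the signal, the noise and $T$, but never on $\rho$.

\section{The Excess of the Finite-Time Mutual Information}
This section defines the excess in Subsection~\ref{sub_model}, and evaluates it for the main example of \cite{Zhu22} in Subsection~\ref{sub_example}.

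\subsection{The Expressions for the Excess}\label{sub_model}
The received signal is $Y=\sqrt\rho\,X+N$, where $X$ and $N$ are independent real zero-mean stationary Gaussian processes. Throughout the paper, the noise PSD is an even function given by a finite product
\begin{equation}
S_N(\omega)=\prod_j|\omega-z_j|^{-2q_j},\quad \operatorname{Im}z_j>0,\ q_j\in\mathbb{R}.
\label{eq_noise}
\end{equation}
A constant factor can be absorbed into $\rho$. The class thus includes white noise (the empty product), the Mat\'ern spectra $(1+\omega^2)^{-q}$, and all rational PSDs without real zeros or poles. We put
\begin{equation}
q=\sum_jq_j,\quad a=\max(1,1-2q),\quad \kappa=\frac{4q+a}{8}.
\label{eq_kappa}
\end{equation}
Then $S_N\asymp(1+|\omega|)^{-2q}$. For $q\le1/2$, the noise is a generalized process.

The receiver measures $Y$ against linearly independent real functions $\varphi_1,\dots,\varphi_n\in C_c^\infty(0,T)$. For a PSD $S$, let $\mathbf{K}_S$ be the matrix with entries $\frac1{2\pi}\int\hat\varphi_j\overline{\hat\varphi_l}\,S$. For a signal PSD $S$ and a noise PSD $w$, define
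\begin{equation}
J_T(S,w)=\sup_{n,\varphi_1,\dots,\varphi_n}\log\frac{\det(\mathbf{K}_S+\mathbf{K}_w)}{\det\mathbf{K}_w}.
\label{eq_J}
\end{equation}
The finite-time mutual information is $I(T)=\frac12J_T(\rho S_X,S_N)$. For $q>1/2$, this agrees with the dense-sampling definition of \cite{Zhu22}, since samples and smooth averages approximate each other in mean square. For white noise, it agrees with the Mercer series of \cite{Zhu22}; see \eqref{eq_fred}.

Write $g=S_X/S_N$ and $u=\log(1+\rho g)$. The average rate and the excess are
\begin{equation}
\Cav=\frac1{4\pi}\int u,\qquad \Delta=I(T)-T\Cav .
\end{equation}
We call a signal \emph{admissible} if $0<\int S_X<\infty$ and $\Cav<\infty$. The second condition does not depend on $\rho$, and it is automatic when $q\le0$. We allow $I(T)=\infty$, in which case our lower bounds are trivial.

\subsection{A Solvable Case}\label{sub_example}
Let $S_N=1$, let $X$ have autocorrelation $e^{-\alpha|t|}$, and put $\beta=\sqrt{\alpha^2+2\alpha\rho}$. Then $\Cav=(\beta-\alpha)/2$, and the classical Fredholm determinant of the exponential kernel gives
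\begin{equation}
\Delta=\frac12\log\frac{(\beta+\alpha)^2-(\beta-\alpha)^2e^{-2\beta T}}{4\alpha\beta}=\frac L4+O(1).
\label{eq_ou}
\end{equation}
One real Gaussian symbol carries $L/2+O(1)$ nats, so this excess is worth half a symbol. We will show that a rougher signal can bring it down to a quarter of a symbol, and no further. Formula \eqref{eq_ou} is not used in the proofs.

\section{Variational Bounds on the Excess}
Subsection~\ref{sub_energy} introduces the logarithmic energy, which is our basic tool. Subsection~\ref{sub_bounds} uses it to bound the excess from both sides.

\subsection{The Logarithmic Energy}\label{sub_energy}
Let $\cT$ be the set of real measurable functions $\psi$ such that $(1+\omega^2)\psi(\omega)$ is bounded. For $\xi\in\cT$ with $\int\xi=0$, and for real $U\in\cL^1$, define
\begin{equation}
\cE(\xi)=\int_0^\infty\frac{|\hat\xi(t)|^2}{t}\dd t,\quad
\cH(U)=\int_0^\infty\frac{t|\hat U(t)|^2}{4\pi^2}\dd t .
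\end{equation}
Since $\hat\xi\in\cL^2$ and $|\hat\xi(t)|=O(t^{3/4})$, we have
\begin{equation}
\cE(\xi)<\infty,\qquad\int_0^\infty|\hat\xi(t)|\frac{\dd t}{t}<\infty .
\label{eq_finite}
\end{equation}
The Cauchy density $\nu_z(\omega)=\operatorname{Im}z/(\pi|\omega-z|^2)$ has $\hat\nu_z(t)=e^{\ii zt}$ for $t\ge0$. Frullani's integral gives, for $M\ge1$,
\begin{equation}
\cE(\nu_\ii-\nu_{\ii M})=\log\frac{(1+M)^2}{4M}\le\log M .
\label{eq_frullani}
\end{equation}

The noise enters through the function $\psi_N=\sum_jq_j\nu_{z_j}$. We call $\psi\in\cT$ \emph{feasible} if $\int\psi=q$ and $\inf\psi>-T/2\pi$, and we define its cost by
\begin{equation}
\cF_T(\psi)=\cE(\psi-\psi_N)+\frac{2\pi}{T}\int\psi^2 .
\end{equation}
For example, $q\nu_{\ii y}$ is feasible when $y$ is large.

\subsection{Lower and Upper Bounds}\label{sub_bounds}
The following bounds hold for every $T>0$ and $\rho>0$.

\begin{theorem}[Variational bounds]\label{th_var}
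For every admissible signal and every feasible $\psi$,
\begin{equation}
2\Delta\ge\int u\psi-\cF_T(\psi).
\label{eq_lower}
\end{equation}
If in addition $g\in\cL^1\cap\cL^\infty$, then
\begin{equation}
2\Delta\le\cH(u)+\int u\psi_N+\cF_T(\psi).
\label{eq_upper}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix A.
\end{IEEEproof}

\begin{remark}
The form of \eqref{eq_lower} is suggested by Dyson's Coulomb gas picture \cite{Dyson}. The window supplies $T/2\pi$ modes per unit of $\omega$, and moving them to the density $T/2\pi+\psi$ costs at most $\cF_T(\psi)$. The proof uses autoregressive approximation, whose extremal role for past--future information is known \cite{Li}. For white noise and $\psi=0$, the bounds reduce to the classical inequalities $0\le2\Delta\le\cH(u)$.
\end{remark}

Inequality \eqref{eq_lower} needs no smoothness of the signal spectrum. We use it to move $k$ modes, where $k$ need not be an integer, from frequencies dominated by the noise to a fixed set where the signal is strong. The distance they must travel is controlled by the effective bandwidth
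\begin{equation}
B(\rho)=\int\log^+(\rho g)\le4\pi\Cav .
\end{equation}
This function is nondecreasing, and $B(\rho)\ge L/c$ for large $\rho$, because $g$ is bounded away from zero on a set of positive measure.

\begin{lemma}[Lower bound for arbitrary spectra]\label{lem_two}
For every admissible signal there is a constant $c_1$, independent of $\rho$, $k$ and $M$, such that
\begin{equation}
2\Delta\ge(q+k)L-k^2(\log M+c_1)
\label{eq_two}
\end{equation}
whenever $M\ge\max(1,B(\rho))$ and $\max(\frac14,-q)\le k<TM/2$.
\end{lemma}
\begin{IEEEproof}
Choose $s>0$ and a bounded set $A$ of positive measure on which $g\ge s$. Let $\mu$ be the uniform probability density on $A$, and put
\[
\psi=(q+k)\mu-k\nu_{\ii M}.
\]
Then $\int\psi=q$ and $\psi\ge-k/(\pi M)>-T/2\pi$, so $\psi$ is feasible. We have $\int u\mu\ge L+\log s$. Since $u\le\log2+\log^+(\rho g)$, we also have $\int u\nu_{\ii M}\le\log2+B(\rho)/(\pi M)\le2$. Hence
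\[
\int u\psi\ge(q+k)L-c(1+k).
\]
Next, write $\psi-\psi_N=k(\nu_\ii-\nu_{\ii M})+\xi$, where
\[
\xi=k(\mu-\nu_\ii)+(q\mu-\psi_N).
\]
The two functions in parentheses are fixed members of $\cT$ with integral zero. By \eqref{eq_finite}, \eqref{eq_frullani} and $|\hat\nu_\ii-\hat\nu_{\ii M}|\le1$,
\begin{align*}
\cE(\psi-\psi_N)&\le k^2\log M+2k\int_0^\infty|\hat\xi|\frac{\dd t}{t}+\cE(\xi)\\
&\le k^2\log M+c(1+k)^2 .
\end{align*}
Finally, $\int\psi^2\le c(1+k)^2$. All these constants are independent of $k$ and $M$. Since $1+k\le5k$, \eqref{eq_lower} gives \eqref{eq_two}.
\end{IEEEproof}

The matching examples will come from the next lemma.

\begin{lemma}[Upper bound for regular spectra]\label{lem_up}
Consider an admissible signal for which $g$ is positive, locally Lipschitz and integrable. Suppose that, for $x\ge0$,
\begin{equation}
g(e^x)=e^{-\gamma x-\eta(x)},\qquad|\eta'(x)|\le\frac{c}{1+x},
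\label{eq_reg}
\end{equation}
where $\gamma\ge1$. Then, as $\rho\to\infty$,
\begin{equation}
8\Delta\le(4q+\gamma)L+\gamma\,\eta(L)+O(1).
\label{eq_up}
\end{equation}
\end{lemma}
\begin{IEEEproof}
The function $g$ is eventually decreasing in $|\omega|$, hence bounded. We apply \eqref{eq_upper} with a fixed feasible $\psi$. For $\rho\ge1$, we have $\log g\le u-L\le\log(1+g)$, and both bounds are $O(\log(2+|\omega|))$. Therefore $\int u\psi_N=qL+O(1)$.

Extend $u$ radially to the upper half-plane, as $z\mapsto u(|z|)$. This extension is square integrable, because $u$ is integrable and $\omega u(\omega)$ is bounded. Its Dirichlet integral is $\pi\int_0^\infty\omega u'^2\dd\omega$, while that of the harmonic extension is $4\pi\cH(u)$. Dirichlet's principle gives
\begin{equation}
4\cH(u)\le\int_0^\infty\omega\,u'(\omega)^2\dd\omega .
\label{eq_dirichlet}
\end{equation}
The interval $[0,1]$ contributes $O(1)$, since $|u'|\le|g'/g|$. Put $y(x)=L-\gamma x-\eta(x)$. With $\omega=e^x$, the remaining part is at most
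\[
\int_0^\infty\min\bigl(1,e^{2y(x)}\bigr)\bigl(\gamma+\eta'(x)\bigr)^2\dd x .
\]
Let $x_0$ be the largest zero of $y$. By \eqref{eq_reg}, $x_0\sim L/\gamma$ and $\eta(x_0)=\eta(L)+O(1)$. For large $\rho$ and $x\ge x_0$, we have $\frac12\le\gamma+\eta'\le2\gamma$, so this range contributes $O(1)$. Since $\eta'\in\cL^2(0,\infty)$, the range $[0,x_0]$ contributes at most
\[
\gamma^2x_0+2\gamma\eta(x_0)+O(1)=\gamma L+\gamma\eta(L)+O(1).
\]
Substitution into \eqref{eq_dirichlet} and \eqref{eq_upper} proves \eqref{eq_up}.
\end{IEEEproof}

\section{Proof of the Sharp High-SNR Laws}
In this section, we first determine the least possible excess. We then relate the excess to the average rate, and finally compare the results with Shannon's formula.

\subsection{The Least Possible Excess}
The power constraint enters by limiting the growth of the effective bandwidth.

\begin{lemma}[Finite power limits the bandwidth]\label{lem_band}
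Every admissible signal satisfies
\begin{equation}
\int_1^\infty\frac{B(\rho)^a}{\rho^2}\dd\rho<\infty,\qquad\lim_{\rho\to\infty}\frac{B(\rho)^a}{\rho}=0 .
\label{eq_band}
\end{equation}
\end{lemma}
\begin{IEEEproof}
Suppose first that $a=1$. The integral $\int_1^\infty\log^+(\rho g)\rho^{-2}\dd\rho$ equals $g$ if $g\le1$, and $1+\log g$ otherwise. It is thus at most $3\log(1+g)$, which is integrable in $\omega$.

Suppose now that $a>1$. Then $S_N\asymp(1+|\omega|)^{a-1}$, so finite power gives $\int|\omega|^{a-1}g<\infty$. Let $b(r)=|\{\omega:rg(\omega)>1\}|$. Every measurable set $E$ satisfies $|E|^a\le a2^{a-1}\int_E|\omega|^{a-1}\dd\omega$, because a centered interval minimizes the integral. By Tonelli's theorem,
\[
\int_0^\infty\frac{b(r)^a}{r^2}\dd r\le a2^{a-1}\int|\omega|^{a-1}g<\infty .
\]
Moreover, $B(\rho)=\int_0^1b(s\rho)\,\dd s/s$. In $\cL^a((0,\infty),\rho^{-2}\dd\rho)$, the norm of $b(s\,\cdot)$ is $s^{1/a}\|b\|$. Minkowski's inequality gives $\|B\|\le a\|b\|<\infty$.

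In both cases the limit follows from the monotonicity of $B$, which gives $B(\rho)^a/\rho\le\int_\rho^\infty B(r)^ar^{-2}\dd r$.
\end{IEEEproof}

We can now prove the main result.

\begin{theorem}[Least excess and integral test]\label{th_main}
Fix $T>0$ and a noise PSD of the form \eqref{eq_noise}, and let $a$ and $\kappa$ be given by \eqref{eq_kappa}.
\begin{enumerate}
\item Every admissible signal satisfies
\begin{equation}
\lim_{\rho\to\infty}\bigl(I(T)-T\Cav-\kappa\log\rho\bigr)=+\infty .
\label{eq_main}
\end{equation}
\item Let $h:[0,\infty)\to\mathbb{R}$ be nondecreasing. There is an admissible signal with
\begin{equation}
I(T)-T\Cav\le\kappa\log\rho+\frac a8\,h(\log\rho)
\label{eq_test}
\end{equation}
for all large $\rho$ if and only if $\int_0^\infty e^{-h(x)}\dd x<\infty$. When it exists, the signal can be chosen independently of $T$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
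For large $\rho$, {\bf Lemma~\ref{lem_two}} applies with $k=a/2$ and $M=B(\rho)$. It gives $8\Delta\ge(4q+2a)L-a^2\log B(\rho)-c$, that is,
\begin{equation}
\Delta\ge\kappa L+\frac a8\log\frac{\rho}{B(\rho)^a}-c .
\label{eq_key}
\end{equation}
With {\bf Lemma~\ref{lem_band}}, this proves \eqref{eq_main}. If \eqref{eq_test} holds for large $\rho$, then \eqref{eq_key} yields $e^{-h(L)}\le cB(\rho)^a/\rho$. Integrating against $\dd L=\dd\rho/\rho$ and using \eqref{eq_band}, we see that $e^{-h}$ is integrable.

Conversely, suppose that $e^{-h}$ is integrable. Choose a positive nondecreasing function $\ell$ with $\ell(y)\to\infty$ such that $\ell e^{-h}$ is still integrable. For $x\ge0$, define $\eta$ by
\begin{equation}
e^{-\eta(x)}=\int_1^\infty\ell(y)e^{-h(y)}\frac{y}{(x+y)^2}\dd y .
\end{equation}
Integration in $x$ shows that $e^{-\eta}$ is integrable, and differentiation shows that $0\le\eta'(x)\le2/(1+x)$. For $x\ge2$, keeping only $x/2\le y\le x$ gives $e^{-\eta(x)}\ge\ell(x/2)e^{-h(x)}/16$. Hence $h(x)-\eta(x)\to+\infty$. Now take
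\begin{equation}
S_X(\omega)=S_N(\omega)\,e^{-ax-\eta(x)},\qquad x=\log^+|\omega| .
\label{eq_extremal}
\end{equation}
Then $\int_1^\infty\omega^{a-1}g\,\dd\omega=\int_0^\infty e^{-\eta}\dd x<\infty$. Since $a\ge1$ and $S_N\le c(1+|\omega|)^{a-1}$, both $g$ and $S_X$ are integrable, so the signal is admissible. {\bf Lemma~\ref{lem_up}} with $\gamma=a$ gives $\Delta\le\kappa L+\frac a8\eta(L)+O(1)$ for every $T$. As $h-\eta\to+\infty$, \eqref{eq_test} holds for large $\rho$.
\end{IEEEproof}

\begin{remark}
In white noise, every admissible signal has $\Delta>\frac18\log\rho+\frac18\log\log\rho$ at arbitrarily large values of $\rho$. For each $\varepsilon>0$, however, some signal has $\Delta\le\frac18\log\rho+\frac{1+\varepsilon}8\log\log\rho$ for all large $\rho$.
\end{remark}

\begin{corollary}[Threshold for the exceed-average phenomenon]\label{cor}
Let the noise be of the form \eqref{eq_noise}. If $q\ge-1/2$, then $\Delta\to+\infty$ as $\rho\to\infty$, for every admissible signal and every $T>0$. If $q<-1/2$, there is an admissible signal with $\Delta\to-\infty$ for every $T>0$.
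\end{corollary}
\begin{IEEEproof}
By \eqref{eq_kappa}, $\kappa\ge0$ exactly when $q\ge-1/2$. In that case use \eqref{eq_main}. Otherwise use \eqref{eq_test} with $h(x)=2\log(1+x)$.
\end{IEEEproof}

\subsection{The Trade-Off with the Average Rate}
The spectra \eqref{eq_extremal} have heavy tails, which make $\Cav$ grow quickly. The next theorem shows that a small excess requires such growth.

\begin{theorem}[Excess versus average rate]\label{th_trade}
Fix $T>0$, a noise PSD of the form \eqref{eq_noise}, and an admissible signal. There is a constant $K>0$ such that, for all large $\rho$,
\begin{equation}
I(T)-T\Cav\ge\frac q2\log\rho+\frac{\log^2\rho}{8\log(K\Cav)} .
\label{eq_trade}
\end{equation}
This bound is attained as $\rho\to\infty$ in the following senses.
\begin{enumerate}
\item Suppose that $g$ is positive and $C^1$, and that $\omega g'/g=-\gamma+O(\omega^{-\varepsilon})$ as $\omega\to\infty$, with $\gamma>a$ and $\varepsilon>0$. Then both sides of \eqref{eq_trade} equal $\frac{4q+\gamma}8\log\rho+O(1)$.
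\item Suppose that $S_X$ has bounded support. Then both sides of \eqref{eq_trade} are asymptotic to $\log^2\rho/(8\log\log\rho)$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix B.
\end{IEEEproof}

\begin{remark}
The analytical example of \cite{Zhu22} is case 1) with $q=0$ and $\gamma=2$, in agreement with \eqref{eq_ou}. Its numerical example is case 2) with $q=1$. For a flat band in white noise, the rate in case 2) also follows from known eigenvalue asymptotics \cite{Widom}. Case 1) gives an explicit instance of the negative part of {\bf Corollary~\ref{cor}}: if $S_N=1+\omega^2$ and $S_X=(1+\omega^2)^{-3/4}$, then $\Delta=-\frac1{16}\log\rho+O(1)$.
\end{remark}

\subsection{Compatibility with Shannon's Formula}
Our limits fix $T$ and increase $\rho$. If instead $\rho$ is fixed and $T$ increases, a feasible $\psi$ stays feasible and its cost does not increase. By {\bf Theorem~\ref{th_var}}, $\Delta$ then stays bounded whenever $g\in\cL^1\cap\cL^\infty$ and $\cH(u)<\infty$. For such signals $I(T)/T\to\Cav$, so the excess does not change the long-time rate.

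The SNR at which the high-SNR laws take effect must depend on the signal. In white noise, a signal of unit power has $I(T)\le\rho T/2$. Spreading that power evenly over a growing band makes $T\Cav\to\rho T/2$, so $\Delta\to0$ at any fixed $\rho$.

\section{Conclusions}
In this paper, we determined the least high-SNR excess of the finite-time mutual information over all admissible stationary Gaussian signals, for each noise of the form \eqref{eq_noise}. In white noise the least excess is, to leading order, a quarter of the information in one real symbol. An integral test describes the next term, and linear growth of the noise spectrum is the threshold beyond which some signals fall below the average at high SNR. Noise spectra outside \eqref{eq_noise}, such as those with real zeros or with faster than polynomial decay, remain for future work, as do non-Gaussian signals. Our results concern mutual information, and we make no claim about coding rates at a given error probability.

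\section*{Appendix A\\ Proof of Theorem \ref{th_var}}
We prove the bounds for Toeplitz determinants, pass to continuous time, and then introduce the noise. Put $\tau=T/2\pi$.

{\it Step 1: Toeplitz determinants.} Let $\langle\cdot\rangle$ denote the mean over the unit circle, and write $U_l=\langle Ue^{\ii l\theta}\rangle$. Let $D_n(e^U)$ be the $n\times n$ Toeplitz determinant with symbol $e^U$. For smooth real $U$, we use two classical facts \cite[Chs.~1, 2 and 6]{Simon}.
\begin{itemize}
\item[(a)] {\it Strong Szeg\H{o} theorem.} The sequence $\log D_n(e^U)-nU_0$ is nondecreasing, and its limit is $\sum_{l\ge1}l|U_l|^2$; see also \cite[Thm.~2.1, Lem.~2.3]{JL}.
\item[(b)] {\it Bernstein--Szeg\H{o} approximation.} There is a polynomial $p$ of degree at most $n-1$, with no zeros in the closed unit disk, such that $e^V=|p|^{-2}$ and $e^U$ have the same Fourier coefficients of orders $|l|\le n-1$. Moreover, $D_{j+1}(e^V)/D_j(e^V)=e^{V_0}$ for $j\ge n$.
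\end{itemize}
For this $V$, the sequence in (a) is constant from index $n$ on. Since $D_n(e^U)=D_n(e^V)$, we obtain
\begin{equation}
\log D_n(e^U)-nU_0=\sum_{l\ge1}l|V_l|^2-n\langle U-V\rangle .
\label{eq_identity}
\end{equation}
The matching coefficients also give $\langle e^{U-V}\rangle=\langle e^U|p|^2\rangle=\langle e^V|p|^2\rangle=1$. Let $f\ge-1$ be bounded with mean zero. Gibbs' inequality for the probability densities $1+f$ and $e^{U-V}$ gives
\[
\langle(1+f)(U-V)\rangle\le\langle(1+f)\log(1+f)\rangle\le\langle f^2\rangle .
\]
Parseval's identity gives
\[
n\langle fV\rangle\le\sum_{l\ge1}l|V_l|^2+\sum_{l\ge1}\frac{|nf_l|^2}{l}.
\]
Inserting both inequalities into \eqref{eq_identity} eliminates $V$:
\begin{equation}
\begin{aligned}
&\log D_n(e^U)-nU_0\\
&\qquad\ge n\langle fU\rangle-\sum_{l\ge1}\frac{|nf_l|^2}{l}-n\langle f^2\rangle .
\end{aligned}
\label{eq_discrete}
\end{equation}

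{\it Step 2: Continuous time.} For $\sigma\in\cL^1$, let $W_T(\sigma)$ be the operator on $\cL^2(0,T)$ with kernel $\hat\sigma(s-t)/2\pi$. It is an integral of rank-one operators, and its trace norm is at most $\tau\|\sigma\|_1$. For real $U$ on $\mathbb{R}$ with $\inf U>-\infty$ and $e^U-1\in\cL^1$, define
\[
\cD_T(U)=\log\det\bigl(1+W_T(e^U-1)\bigr)-\tau\int U .
\]
We claim that, for $\xi\in\cT$ with $\int\xi=0$ and $\inf\xi>-\tau$,
\begin{equation}
\cD_T(U)\ge\int U\xi-\cE(\xi)-\frac1\tau\int\xi^2,
\label{eq_clow}
\end{equation}
and that, if $U$ is bounded,
\begin{equation}
\cD_T(U)\le\cH(U).
\label{eq_cup}
\end{equation}

Assume first that $U\in C_c^\infty(\mathbb{R})$, and put $\sigma=e^U-1$ and $\delta=T/n$. For large $n$, the function $U^\delta(\theta)=U(\theta/\delta)$, $|\theta|\le\pi$, is smooth on the circle, and $U^\delta_l=\delta\hat U(l\delta)/2\pi$. In particular, $nU^\delta_0=\tau\int U$. The Toeplitz matrix of $e^{U^\delta}$ is the identity plus the matrix with entries $\delta\hat\sigma((j-l)\delta)/2\pi$. Expanding in principal minors gives Riemann sums for the terms of the Fredholm series, dominated by means of Hadamard's inequality. Hence $D_n(e^{U^\delta})\to\det(1+W_T(\sigma))$. Also $\sum_{l\ge1}l|U^\delta_l|^2\to\cH(U)$, so (a) yields \eqref{eq_cup}.

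For \eqref{eq_clow}, take
\[
f(\theta)=\frac1\tau\sum_{j\in\mathbb{Z}}\xi\Bigl(\frac{\theta+2\pi j}{\delta}\Bigr).
\]
Then $nf_l=\hat\xi(l\delta)$, and $f(\theta)=\tau^{-1}\xi(\theta/\delta)+O(\delta^2)$ uniformly for $|\theta|\le\pi$. Thus $f$ has mean zero, $f\ge-1$ for large $n$, and
\[
n\langle fU^\delta\rangle\to\int U\xi,\qquad n\langle f^2\rangle\to\frac1\tau\int\xi^2 .
\]
The sum $\sum_{l\ge1}|\hat\xi(l\delta)|^2/l$ is a Riemann sum for $\cE(\xi)$, whose integrand extends continuously to $t=0$. By Parseval's identity, the terms with $l\delta>R$ total at most $(T/R)\,n\langle f^2\rangle=O(1/R)$, uniformly in $n$. The sum therefore tends to $\cE(\xi)$, and \eqref{eq_discrete} yields \eqref{eq_clow}.

For general $U$, approximate $e^U-1$ in $\cL^1$ by functions in $C_c^\infty$ that stay above a common constant larger than $-1$. The corresponding logarithms converge to $U$ in $\cL^1$, and the determinants converge by continuity in the trace norm. This extends \eqref{eq_clow}. For \eqref{eq_cup}, we may assume that $\cH(U)<\infty$, so that $U\in H^{1/2}\cap\cL^1\cap\cL^\infty$. Smooth cutoff and mollification give uniformly bounded approximations that converge in $\cL^1$ and in $H^{1/2}$. This extends \eqref{eq_cup}.

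{\it Step 3: Noise that is white at infinity.} Let $S\ge0$ and $w$ be even, with $S\in\cL^1$, $w-1\in\cL^1$ and $w\asymp1$. The ratio in \eqref{eq_J} depends only on the span of the $\varphi_j$, and it increases with that span. Any such span begins an increasing sequence of spans with dense union in $\cL^2(0,T)$. Along this sequence, the compressions of a trace class operator converge in trace norm. Hence
\begin{equation}
J_T(S,w)=\log\frac{\det(1+W_T(S+w-1))}{\det(1+W_T(w-1))} .
\label{eq_fred}
\end{equation}

For $m\ge1$, put $w_m=(\omega^2+m^2)^qS_N$ and $v_m=\log w_m$. The function $v_m$ is even and smooth, and for large $|\omega|$ it is a power series in $1/\omega$ without constant term. So $v_m=O(\omega^{-2})$ for each $m$, and \eqref{eq_fred} applies. With $\tilde u=\log(1+S/w_m)$, it reads
\begin{equation}
J_T(S,w_m)=\tau\int\tilde u+\cD_T(v_m+\tilde u)-\cD_T(v_m).
\label{eq_split}
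\end{equation}
Put $\xi_m=\psi_N-q\nu_{\ii m}$. The Fourier transform of the rational function $v_m'$, computed by residues, gives for $t>0$
\[
t\,\hat v_m(t)=2\pi\sum_jq_j\bigl(e^{\ii z_jt}-e^{-mt}\bigr)=2\pi\hat\xi_m(t).
\]
Consequently $\cH(v_m)=\cE(\xi_m)=\frac12\int v_m\xi_m<\infty$. For $\xi\in\cT$ with integral zero and real $U\in\cL^1\cap\cL^\infty$, Parseval's identity also gives
\begin{align}
\cE(\xi_m+\xi)&=\cH(v_m)+\int v_m\xi+\cE(\xi),\label{eq_expE}\\
\cH(v_m+U)&=\cH(v_m)+\int U\xi_m+\cH(U).\label{eq_expH}
\end{align}

Let $\psi$ be feasible, and put $\psi_m=\psi-q\nu_{\ii m}=\xi_m+(\psi-\psi_N)$. Then $\int\psi_m=0$, and $\psi_m\to\psi$ uniformly and in $\cL^2$. For large $m$ we may use $\psi_m$ in \eqref{eq_clow}. By \eqref{eq_expE}, the result is
\begin{equation}
\begin{aligned}
\cD_T(v_m+\tilde u)\ge{}&\cH(v_m)+\int\tilde u\psi_m\\
&-\cE(\psi-\psi_N)-\frac1\tau\int\psi_m^2 .
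\end{aligned}
\label{eq_star}
\end{equation}

{\it Step 4: The lower bound.} By \eqref{eq_J}, $J_T(S,w)$ is nondecreasing in $S$, nonincreasing in $w$, and unchanged when both are multiplied by the same positive constant. Let $\varepsilon\in(0,T)$ be so small that $\psi$ is feasible for the window $T-\varepsilon$. Let $\chi\in C_c^\infty(0,\varepsilon)$ be a probability density, and set
\[
r(\omega)=\frac{|\hat\chi(\omega)|^2}{(1+\varepsilon)(1+\omega^2/m^2)^q}.
\]
Since $|\hat\chi|\le1$ and $\hat\chi$ decays faster than any power, $r\le1$ on $\mathbb{R}$ for large $m$. Equivalently, $|\hat\chi|^2S_N\le(1+\varepsilon)m^{-2q}w_m$. Restricting \eqref{eq_J} to the functions $\varphi*\chi$ with $\varphi\in C_c^\infty(0,T-\varepsilon)$, we get
\begin{align*}
2I(T)&\ge J_{T-\varepsilon}\bigl(\rho|\hat\chi|^2S_X,\,|\hat\chi|^2S_N\bigr)\\
&\ge J_{T-\varepsilon}(\rho\,r g\,w_m,\,w_m).
\end{align*}
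The last signal PSD is a constant multiple of $|\hat\chi|^2S_X$, so it is integrable. Apply \eqref{eq_split} and \eqref{eq_star} with the window $T-\varepsilon$, and use $\cD_{T-\varepsilon}(v_m)\le\cH(v_m)$. With $\tilde u=\log(1+\rho rg)$ and $\tau'=(T-\varepsilon)/2\pi$, we find
\[
2I(T)\ge\int\tilde u\,(\tau'+\psi_m)-\cE(\psi-\psi_N)-\frac1{\tau'}\int\psi_m^2 .
\]
Let $m\to\infty$ and then $\varepsilon\to0$. We have $0\le\tilde u\le u\in\cL^1$ and $\tilde u\to u$ pointwise. Since $\tau\int u=2T\Cav$, dominated convergence proves \eqref{eq_lower}.

{\it Step 5: The upper bound.} Let $g\in\cL^1\cap\cL^\infty$. The PSDs $m^{-2q}w_m$ converge pointwise to $S_N$ under a common polynomial bound. For each fixed family of test functions, the corresponding matrices in \eqref{eq_J} therefore converge. Hence
\[
2I(T)\le\liminf_{m\to\infty}J_T(\rho g\,w_m,w_m).
\]
Now $\tilde u=u$ in \eqref{eq_split}. Bound $\cD_T(v_m+u)$ from above by \eqref{eq_cup} and \eqref{eq_expH}, and bound $\cD_T(v_m)$ from below by \eqref{eq_star} with $\tilde u=0$. The terms $\cH(v_m)$ cancel, leaving
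\begin{align*}
J_T(\rho g\,w_m,w_m)\le{}&2T\Cav+\cH(u)+\int u\xi_m\\
&+\cE(\psi-\psi_N)+\frac1\tau\int\psi_m^2 .
\end{align*}
Since $\xi_m\to\psi_N$ uniformly, letting $m\to\infty$ proves \eqref{eq_upper} and completes the proof of {\bf Theorem~\ref{th_var}}.

\section*{Appendix B\\ Proof of Theorem \ref{th_trade}}
{\it The inequality.} We first show that
\begin{equation}
\Cav=O(\rho^{1/a}L).
\label{eq_Cgrowth}
\end{equation}
For $a=1$, this follows from $u\le\rho\log(1+g)$, valid for $\rho\ge1$. For $a>1$, the function $(1+|\omega|)^{a-1}g$ is integrable. Put $R=\rho^{1/a}$. Jensen's inequality bounds the integral of $u$ over $[-R,R]$ by $2R\log(1+\rho\|g\|_1/2R)=O(RL)$. Since $u\le\rho g$, the remaining integral is $O(\rho R^{1-a})=O(R)$. This proves \eqref{eq_Cgrowth}.

In {\bf Lemma~\ref{lem_two}}, choose
\[
M=4\pi\Cav,\qquad k=\frac{L}{2(\log M+c_1)} .
\]
For large $\rho$ we have $M\ge B(\rho)\ge L/c$, so $k=o(L)$ and $k<TM/2$. By \eqref{eq_Cgrowth}, $\liminf k\ge a/2>\max(\frac14,-q)$. The lemma therefore applies for large $\rho$, and it gives \eqref{eq_trade} with $K=4\pi e^{c_1}$.

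{\it Case 1).} Here \eqref{eq_reg} holds with $\eta'(x)=O(e^{-\varepsilon x})$, so $\eta$ is bounded. Thus $g\asymp(1+|\omega|)^{-\gamma}$ and $\Cav\asymp\rho^{1/\gamma}$. The right-hand side of \eqref{eq_trade} is then $(4q+\gamma)L/8+O(1)$, and {\bf Lemma~\ref{lem_up}} gives the matching upper bound.

{\it Case 2).} Let $S_X$ vanish outside $[-\Omega,\Omega]$. On this band $u\le L+\log(1+g)$ for $\rho\ge1$, so $\Cav\asymp L$. The right-hand side of \eqref{eq_trade} is therefore asymptotic to $L^2/(8\log L)$. Since $\Delta\le I(T)$, it remains to bound $I(T)$ from above.

For $\varphi\in C_c^\infty(0,T)$, put $\|\varphi\|_N^2=\frac1{2\pi}\int|\hat\varphi|^2S_N$. This norm is equivalent to that of $H^{-q}$. Fix $\zeta\in C_c^\infty(-1,T+1)$ with $\zeta=1$ on $[0,T]$. Pairing $\varphi$ with $\zeta(t)e^{\ii zt}\in H^q$ gives
\[
|\hat\varphi(z)|\le c\,e^{(T+2)|z|}\|\varphi\|_N,\qquad z\in\mathbb{C}.
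\]
Suppose that the moments of $\varphi$ of orders $0,\dots,j-1$ vanish, where $j\ge1$. Then $\hat\varphi(z)/z^j$ is entire, and the maximum principle on $|z|\le j+\Omega$ gives
\[
|\hat\varphi(\omega)|\le(c/j)^j\|\varphi\|_N,\qquad|\omega|\le\Omega,
\]
with $c$ independent of $j$ and $\varphi$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf{K}_{S_N}^{-1}\mathbf{K}_{S_X}$ for any family in \eqref{eq_J}. The min-max principle gives $\lambda_1\le c_2$ and $\lambda_{j+1}\le(c_2/j)^{2j}$, with $c_2$ independent of the family. Consequently,
\[
2I(T)\le\log(1+c_2\rho)+\sum_{j\ge1}\log\bigl(1+\rho(c_2/j)^{2j}\bigr).
\]
Let $j_0>c_2$ solve $2j_0\log(j_0/c_2)=L$, so that $j_0\sim L/(2\log L)$. For large $\rho$, the terms with $j>j_0$ are dominated by a geometric series and total $O(1)$. The other terms total
\[
\sum_{j\le j_0}\Bigl(L-2j\log\frac j{c_2}\Bigr)+O(j_0)=\frac{j_0L}2+O(j_0^2+L).
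\]
Hence $I(T)\le(1+o(1))L^2/(8\log L)$, which completes the proof of {\bf Theorem~\ref{th_trade}}.

\end{document}
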